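# On Margins and De-randomisation for Dirichlet Majority Votes: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, elementary proof of a PAC-Bayes margin bound for weighted majority votes with any number of classes. It falls short of the main theorem of Biggs, Zantedeschi and Guedj (2022) as printed, because the exponent of our de-randomisation penalty is half of theirs. We show that their proof of the larger exponent is invalid, and that our exponent is optimal for any argument that, like theirs, makes no use of the form of the prior. We recover their penalty at a cost of $2d$ nats of complexity, where $d$ is the number of voters. We neither prove nor refute the exact printed statement.

## 1 Introduction

A weighted vote that wins by a wide margin keeps its prediction when its weights are perturbed. Since Schapire et al. (1998), this observation has been used to transfer generalisation guarantees from randomised classifiers to deterministic ones. Biggs, Zantedeschi and Guedj (2022), henceforth BZG, use a Dirichlet perturbation. Their bound has a de-randomisation penalty that depends on neither the number of voters nor the number of classes.

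Their proof imports a sub-Gaussian inequality for Dirichlet vectors, derived from an analysis of the confluent hypergeometric equation. Two things go wrong. The inequality is false in the direction in which it is applied, and the multi-class step treats a random class as though it were fixed.

**Our contribution.** We replace the imported inequality by one explicit antiderivative, and handle all rival classes at once by tossing a coin for each. The resulting proof takes about a page. It cites only the standard PAC-Bayes theorem, Pinsker's inequality and textbook properties of the Dirichlet distribution. Its conclusion is at least as strong as what the argument of BZG gives after correction, but it is not their printed theorem.

**Outline.** Section 2 reviews earlier work and locates the two errors. Section 3 states and proves our bounds, Section 4 shows that the exponent is sharp for general priors, and Section 5 concludes.

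### 1.1 Notation and setting

There are $d$ fixed voters $h_i:\mathcal X\to[c]$, with $c\ge2$, and a sample $S\sim\mathcal D^m$. A weighting $\theta$ in the simplex $\Delta^d$ has margin

$$M(\theta,x,y)=\frac12\sum_{i:h_i(x)=y}\theta_i-\frac12\max_{k\ne y}\sum_{i:h_i(x)=k}\theta_i .$$

The margin loss $\ell_\gamma(\theta,x,y)$ is the indicator of $M(\theta,x,y)\le\gamma$. Its means under $\mathcal D$ and over $S$ are $L_\gamma(\theta)$ and $\hat L_\gamma(\theta)$. Thus $L_0$ bounds the misclassification risk however ties are broken. We take all $\theta_i>0$, since otherwise the divergence in the bound of BZG is infinite.

Write $\mathrm{kl}(u,v)$ for the divergence between Bernoulli laws, and set $\mathrm{kl}^{-1}(u,r)=\sup\{v\in[0,1]:\mathrm{kl}(u,v)\le r\}$, read as $1$ when $u\ge1$. This function is non-decreasing in both arguments and is at least $\min(u,1)$. The standard normal upper tail is $\bar\Phi$.

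### 1.2 Overview of results

Given a margin $\gamma$, a concentration $K$ and a prior $P$ on $\Delta^d$, put

$$s=\gamma\sqrt{K+1},\qquad D=\mathrm{KL}(\mathrm{Dir}(K\theta),P),$$

$$\mathcal B(\varepsilon,C)=\mathrm{kl}^{-1}\!\left(\hat L_\gamma(\theta)+\varepsilon,\ \frac{C+\log\frac{2\sqrt m}{\delta}}{m}\right)+\varepsilon .$$

The main theorem of BZG (their Theorem 2) asserts that for $P=\mathrm{Dir}(\beta)$, with probability at least $1-\delta$, all $\theta$ and $K>0$ satisfy

$$L_0(\theta)\le\mathcal B\big(e^{-s^2},D\big).\tag{1}$$

We prove the bound $\mathcal B(e^{-s^2},D+2d)$ in all cases. We also prove $\mathcal B(e^{-s^2/2},D)$, with the inner penalty doubled if both $c\ge3$ and $s^2<6$. Finally, we prove without change the order-of-magnitude statement with which BZG summarise their theorem:

$$L_0(\theta)=O\!\left(\hat L_\gamma(\theta)+e^{-K\gamma^2}+\frac{D+\log(m/\delta)}{m}\right).\tag{2}$$

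## 2 Background

### 2.1 PAC-Bayes bounds

**Theorem 1** (Langford and Seeger, 2001; Maurer, 2004; see Germain et al., 2015, for all $m\ge1$). *Fix a loss with values in $[0,1]$, a prior $P$ over hypotheses and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every posterior $Q$ satisfies*

$$\mathbb E_{h\sim Q}L(h)\le\mathrm{kl}^{-1}\!\left(\mathbb E_{h\sim Q}\hat L(h),\ \frac{\mathrm{KL}(Q,P)+\log\frac{2\sqrt m}{\delta}}{m}\right).$$

### 2.2 Margin bounds

The usual method bounds the loss of a random proxy at an intermediate margin, and then compares that loss with the losses of the vote at margins $0$ and $\gamma$. Schapire et al. (1998), Langford and Seeger (2001) and Biggs and Guedj (2022) build the proxy by sampling voters. We follow the same method, with the Dirichlet proxy chosen by BZG.

### 2.3 Dirichlet stochastic majority votes

Zantedeschi et al. (2021) introduced Dirichlet posteriors over voting weights. Leblanc and Germain (2025) and Bastian et al. (2026) obtain deterministic guarantees from them by other routes, which give bounds different from (1). The proof of (1) in BZG has two problems, of which we know no earlier report.

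*The exponent.* Theorem 5 of BZG, attributed to Marchal and Arbel (2017), says that

$$\mathbb P\{u\cdot(\xi-\theta)>t\}\le e^{-2(K+1)t^2}$$

for $\xi\sim\mathrm{Dir}(K\theta)$ and every Euclidean unit vector $u$. Take $\theta=(\frac12,\frac12)$, $u=(1,-1)/\sqrt2$, $\gamma=(K+1)^{-1/2}$ and $t=\sqrt2\gamma$. The claim becomes $\mathbb P\{\xi_1-\frac12>\gamma\}\le e^{-4}$. But $\xi_1$ has standard deviation $\gamma/2$, so by the central limit theorem, as $K\to\infty$,

$$\mathbb P\{\xi_1-\tfrac12>\gamma\}\longrightarrow\bar\Phi(2)>0.022>e^{-4}.$$

Marchal and Arbel's result for the Beta distribution is not affected.

Now fix such a large $K$, move $\theta_1$ slightly below $\frac12$, and take an example on which only the first voter is correct. Then

$$\mathbb E\,\ell_\gamma(\xi,x,y)+e^{-4(K+1)\gamma^2}<1=\ell_0(\theta,x,y).$$

This refutes Theorem 4 of BZG, from which (1) is deduced. Concentrating $\mathcal D$ on this example and letting $m\to\infty$ also refutes their optimisation-oriented bound, Theorem 3.

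*The rival class.* The second half of their Theorem 4 is obtained by exchanging $\theta$ and $\xi$. After the exchange the strongest rival class depends on $\xi$, so a tail bound in a fixed direction no longer applies.

With the exponent corrected and a union bound over rivals, their argument gives the penalty $e^{-s^2/2}$ outside $\mathrm{kl}^{-1}$ and $(c-1)e^{-s^2/2}$ inside it.

**Our contributions.** We need only a Beta tail bound, and we remove the factor that grows with $c$. The ingredients are classical. The closed form in Lemma 5 is a de Moivre-type identity (see Diaconis and Zabell, 1991). The tail estimate it yields is that of Segura (2016), and its exponent appears in Dümbgen (1998); Henzi and Dümbgen (2023) review both. The coin tossing is the argument behind Lévy's symmetrisation inequality.

## 3 Main results

Our penalties are expressed through

$$\eta_K(t)=\frac{e^{-2Kt^2}}{4t\sqrt{K+1}}.$$

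**Theorem 2.** *Fix $\mathcal D$, $m\ge1$, $\delta\in(0,1)$, margins $0<\tau<\gamma$, and any prior $P$ on $\Delta^d$. With probability at least $1-\delta$, all $\theta$ and $K>0$ satisfy*

$$\big(1-2\eta_K(\tau)\big)L_0(\theta)\le\mathrm{kl}^{-1}\!\left(\hat L_\gamma(\theta)+4\eta_K(\gamma-\tau),\ \frac{D+\log\frac{2\sqrt m}{\delta}}{m}\right).$$

*If $c=2$, the coefficients $2$ and $4$ of $\eta_K$ can both be replaced by $1$.*

Choosing $\tau$ and $K$ gives the comparisons with (1).

**Corollary 3.** *Each of the following holds with probability at least $1-\delta$, simultaneously for all $\theta$ and $K>0$.*

- *(a) $L_0(\theta)\le\mathcal B(e^{-s^2/2},D)$ whenever $c=2$ or $s^2\ge6$. Otherwise the same holds with the penalty inside $\mathrm{kl}^{-1}$ doubled.*
- *(b) If $P=\mathrm{Dir}(\beta)$, then $L_0(\theta)\le\mathcal B(e^{-s^2},D+2d)$.*
- *(c) Whenever $K\gamma^2\ge5$,*

$$L_0(\theta)\le2\,\mathrm{kl}^{-1}\!\left(\hat L_\gamma(\theta)+e^{-K\gamma^2},\ \frac{D+\log\frac{2\sqrt m}{\delta}}{m}\right).$$

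*In particular, (2) holds for all $K>0$.*

### 3.1 Proof of main results

The following de-randomisation result replaces Theorem 4 of BZG.

**Theorem 4.** *Let $\xi\sim\mathrm{Dir}(K\theta)$ and $0<\tau<\gamma$. For every $(x,y)$,*

$$M(\theta,x,y)\le0\ \implies\ \mathbb P\{M(\xi,x,y)>\tau\}\le2\eta_K(\tau),$$

$$M(\theta,x,y)>\gamma\ \implies\ \mathbb P\{M(\xi,x,y)\le\tau\}\le4\eta_K(\gamma-\tau).$$

*If $c=2$, both coefficients can be replaced by $1$.*

Recall the aggregation property: the sum of a non-empty proper subset of the coordinates of $\xi$ is a Beta variable whose two parameters add up to $K$. A one-dimensional estimate will therefore suffice.

**Lemma 5.** *If $W\sim\mathrm{Beta}(Kp,K(1-p))$ and $t>0$, then $\mathbb P\{W-p\ge t\}\le\eta_K(t)$.*

*Proof.* We may assume $p+t<1$. The derivative of $w^{Kp}(1-w)^{K(1-p)}$ is a constant multiple of $(w-p)$ times the density of $W$, and the function vanishes at $w=1$. It is therefore proportional to $G(w):=\mathbb E[(W-p)\mathbf 1_{W\ge w}]$. By Markov's and Pinsker's inequalities,

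$$t\,\mathbb P\{W-p\ge t\}\le G(p+t)=G(p)\,e^{-K\,\mathrm{kl}(p,\,p+t)}\le G(p)\,e^{-2Kt^2}.$$

Finally, $G(p)=\frac12\mathbb E|W-p|\le\frac12\sqrt{p(1-p)/(K+1)}\le1/(4\sqrt{K+1})$. ∎

*Proof of Theorem 2.* Apply Theorem 1 on $\Delta^d$ with loss $\ell_\tau$ and prior $P$, neither of which depends on $\theta$ or $K$. Take $Q=\mathrm{Dir}(K\theta)$. Averaging the first part of Theorem 4 over $\mathcal D$, and the second over $S$, gives

$$\mathbb E_QL_\tau(\xi)\ge\big(1-2\eta_K(\tau)\big)L_0(\theta),\qquad\mathbb E_Q\hat L_\tau(\xi)\le\hat L_\gamma(\theta)+4\eta_K(\gamma-\tau).$$

Substitute these and use the monotonicity of $\mathrm{kl}^{-1}$. ∎

*Proof of Theorem 4.* Let $Z_k=\sum_{i:h_i(x)=k}(\xi_i-\theta_i)$ be the change in the weight of class $k$. The $Z_k$ sum to zero, so every sign vector $\sigma\in\{\pm1\}^c$ satisfies $\frac12\sigma\cdot Z=\sum_{k:\sigma_k=1}Z_k$. By aggregation this is either identically zero or a centred Beta variable. Lemma 5 gives

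$$\mathbb P\{\sigma\cdot Z\ge2t\}\le\eta_K(t).\tag{3}$$

By averaging, (3) also holds for random $\sigma$ independent of $\xi$.

Suppose $M(\theta,x,y)\le0$, and fix a class $k\ne y$ to which $\theta$ gives at least as much weight as to $y$. If $M(\xi,x,y)>\tau$, then $Z_y-Z_k>2\tau$. Set $\sigma_y=1$ and $\sigma_k=-1$, and choose the other signs by fair coins. Given $\xi$, the sum $\sum_{j\ne y,k}\sigma_jZ_j$ is symmetric, so it is non-negative with probability at least $\frac12$. Hence (3) gives $\frac12\mathbb P\{M(\xi,x,y)>\tau\}\le\eta_K(\tau)$.

Suppose $M(\theta,x,y)>\gamma$. If $M(\xi,x,y)\le\tau$, then some class $k\ne y$, depending on $\xi$, has $Z_k-Z_y>2(\gamma-\tau)$. Set $\sigma_y=-1$ and choose all the other signs by fair coins. Given such a $\xi$, we have $\sigma_k=1$ with probability $\frac12$. Independently, $\sum_{j\ne y,k}\sigma_jZ_j\ge0$ with probability at least $\frac12$. Hence (3) gives $\frac14\mathbb P\{M(\xi,x,y)\le\tau\}\le\eta_K(\gamma-\tau)$.

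If $c=2$, take $\sigma_k=-\sigma_y$ in both cases. No coins are tossed and no factor is lost. ∎

### 3.2 Recovering the published penalty

*Proof of Corollary 3.* If $\gamma\ge\frac12$, then $\hat L_\gamma=1$ and all the claims are trivial. Also $\mathcal B(\varepsilon,\cdot)\ge1$ when $\varepsilon\ge\frac12$. So assume $\gamma<\frac12$, and in (a) and (b) assume that the penalty is below $\frac12$.

(a) Take $\tau=\gamma/2$. Then

$$2\eta_K(\gamma/2)=\frac{e^{\gamma^2/2}}{s}\,e^{-s^2/2}\le\frac{e^{1/8}}{s}\,e^{-s^2/2}.$$

The factor $e^{1/8}/s$ is below $1$ because $s^2>2\log2$, and it is below $\frac12$ when $s^2\ge6$. Apply Theorem 2, using $L_0\le1$ to move the outer penalty to the right.

(b) Take $\tau=\gamma/2$ and apply Theorem 2 at $K'=3(K+1)$. Since $s^2>\log2$,

$$4\eta_{K'}(\gamma/2)\le\frac{2e^{-s^2/2}}{\sqrt3\,s}\,e^{-s^2}\le\sqrt{\frac{2}{3\log2}}\;e^{-s^2}\le e^{-s^2}.$$

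Moreover $K+1>4\log2$, so $K>1$ and $K'/K<6<e^2$. By Lemma 7 in Appendix A, passing from $K$ to $K'$ increases the divergence by at most $2d$.

(c) Take $\tau=\gamma/4$. When $K\gamma^2\ge5$,

$$2\eta_K(\gamma/4)\le\frac{2e^{-5/8}}{\sqrt5}<\frac12,\qquad4\eta_K(3\gamma/4)\le\frac{4e^{-9K\gamma^2/8}}{3\sqrt5}\le e^{-K\gamma^2}.$$

This proves the stated bound, and (2) follows from $\mathrm{kl}^{-1}(u,r)\le u+\sqrt{2ur}+2r$. When $K\gamma^2<5$, (2) follows from $L_0\le1\le e^5e^{-K\gamma^2}$. ∎

## 4 Evaluation of the exponent

Corollary 3(a) holds for every prior on the simplex. The argument of BZG likewise uses the prior only through Theorem 1. In this generality the exponent cannot be improved.

**Theorem 6.** *For every $a>\frac12$ there are a binary classification problem, a finite set of voters, values of $m,\gamma,\delta,K$, and a prior $P$ that is a finite mixture of Dirichlet distributions, such that with probability greater than $\delta$ some $\theta$ has*

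$$L_0(\theta)>\mathcal B\big(e^{-as^2},D\big).$$

The proof is in Appendix B. The theorem does not refute (1), where the prior is a single Dirichlet distribution. It shows that any proof of (1) must use that restriction, so no sharper concentration inequality or different proxy loss can by itself repair the published argument.

## 5 Discussion and conclusion

The qualitative claims of BZG survive. The penalty decays exponentially in $K\gamma^2$, it does not grow with the number of voters or classes, and $K$ may be chosen after seeing the data. All of this follows from one Beta integral and a symmetrisation.

The printed constant is not established by their proof or by ours. Numerical certificates computed from (1) can be made rigorous by using Theorem 2, or by adding $2d$ to the divergence as in Corollary 3(b).

**Conclusion.** We have given a short, complete proof of a corrected Dirichlet margin bound, whose exponent is optimal for general priors. Whether (1) holds exactly for every Dirichlet prior is left open.

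## A Properties of the Dirichlet distribution

Let $B$ be the multivariate Beta function and $\psi$ the digamma function. With $\alpha=K\theta$,

$$D(K):=\mathrm{KL}(\mathrm{Dir}(\alpha),\mathrm{Dir}(\beta))=\log\frac{B(\beta)}{B(\alpha)}+\sum_i(\alpha_i-\beta_i)\big(\psi(\alpha_i)-\psi(K)\big).$$

**Lemma 7.** *If $K'\ge K$, then $D(K')\le D(K)+d\log(K'/K)$.*

*Proof.* With $g(z)=z\psi'(z)$, differentiation gives

$$K\,\frac{dD}{dK}=\sum_i(\alpha_i-\beta_i)\big(g(\alpha_i)-g(K)\big).$$

The integral formula for $\psi'$ reads $g(z)=\int_0^\infty\phi(v/z)e^{-v}\,dv$, where $\phi(u)=u/(1-e^{-u})$ is increasing and lies between $1$ and $1+u$. So $g$ is decreasing and $1\le g(z)\le1+1/z$. As $\alpha_i\le K$, we get $0\le g(\alpha_i)-g(K)\le1/\alpha_i$, and each summand is at most $1$. Integrate from $K$ to $K'$. ∎

## B Proof of Theorem 6

Since $\mathcal B$ increases with the penalty, assume $a\le1$. Fix a large $s$ and put

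$$\varepsilon=e^{-as^2},\quad q=\bar\Phi(s),\quad N=2\lceil e^{s^2}\rceil,\quad m=\lceil N\log N\rceil,\quad\delta=\frac{2^{N-m}}{4N}.$$

We will take $\gamma$ small and $K=s^2/\gamma^2-1$.

**The problem.** Inputs are uniform on $[N]$ and the label is always $1$. There is one voter for each $v\in\{\pm1\}^N$, and it is correct on $x$ exactly when $v_x=1$. For small $\mu\in\mathbb R^N$, the weighting $\theta(\mu)_v=2^{-N}(1+2\mu\cdot v)$ has margin $\mu_x$ on input $x$.

Put $\gamma'=\gamma+2\gamma^2$. For $A\subseteq[N]$, define

$$\mu^A=\gamma'\mathbf 1_A-\gamma^2\mathbf 1,\qquad Q_A=\mathrm{Dir}(K\theta(\mu^A)),\qquad P=2^{-N}\sum_{A\subseteq[N]}Q_A .$$

The margin of $\theta(\mu^A)$ exceeds $\gamma$ on $A$ and is negative off $A$.

**The divergence.** Let $\gamma\to0$ with $s$ and $N$ fixed. For $\mu=O(\gamma)$, Stirling's formula and a second-order expansion of $\sum_v\theta_v\log\theta_v$ give

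$$\log B(K\theta(\mu))=b_K+2K\|\mu\|^2+o(1),$$

where $b_K$ does not depend on $\mu$. Define $T_x=2^{1-N}K\gamma'\sum_vv_x\log\xi_v$. For each $t\in\mathbb R^N$,

$$\mathbb E_{Q_A}e^{t\cdot T}=\frac{B(K\theta(\mu^A+\gamma't))}{B(K\theta(\mu^A))}\longrightarrow\exp\big(4s^2\,t\cdot\mathbf 1_A+2s^2\|t\|^2\big).$$

So under $Q_A$ the vector $T$ converges in law to $\mathcal N(4s^2\mathbf 1_A,4s^2I)$. Also, with a deterministic error term,

$$\log\frac{dQ_{A'}}{dQ_A}=(\mathbf 1_{A'}-\mathbf 1_A)\cdot(T-2s^2\mathbf 1)+o(1).$$

Consequently $R_A:=\log\sum_{A'}dQ_{A'}/dQ_A$ converges in law under $Q_A$ to $\sum_{x}\log(1+e^{\Lambda_x})$, where the $\Lambda_x$ are independent $\mathcal N(-2s^2,4s^2)$ variables. Since $\mathbb P\{\Lambda_x>0\}=q$, this limit has mean strictly greater than $Nq\log2$.

Now $R_A\ge0$ and $\mathrm{KL}(Q_A,P)=N\log2-\mathbb E_{Q_A}R_A$. By Fatou's lemma we can fix $\gamma$ so small that

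$$\mathrm{KL}(Q_A,P)\le N(1-q)\log2\qquad\text{for all }A.$$

**The bad samples.** Consider the event that the sample contains exactly $N/2$ distinct inputs. Conditionally on falling inside a given half of $[N]$, the sample misses some point of that half with probability at most $\frac N2e^{-2m/N}\le\frac1{2N}$. The event therefore has probability at least

$$\binom N{N/2}2^{-m}\Big(1-\frac1{2N}\Big)>\delta.$$

On this event, let $A$ be the set of observed inputs and take $\theta=\theta(\mu^A)$. Then $\hat L_\gamma(\theta)=0$ and $L_0(\theta)=\frac12$. If $L_0(\theta)\le\mathcal B(\varepsilon,D)$ held, we would have

$$m\,\mathrm{kl}\big(\varepsilon,\tfrac12-\varepsilon\big)\le D+\log\frac{2\sqrt m}{\delta}\le m\log2-Nq\log2+\log(8N\sqrt m).$$

Since $\mathrm{kl}(\varepsilon,\frac12-\varepsilon)=\log2-O(\varepsilon\log(1/\varepsilon))$, dividing by $N$ would give

$$q=O\big(s^4e^{-as^2}+s^2e^{-s^2}\big).$$

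But $q\sim e^{-s^2/2}/(s\sqrt{2\pi})$ and $a>\frac12$, so this is impossible for large $s$. ∎
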